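\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{\bf Asymptotic theory for multiple samples without Anscombe's condition: Thompson sampling near ties and related designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A limit theorem proved for fixed sample sizes can fail when group membership depends on earlier outcomes. We study designs whose assignment probabilities are smooth, positive and nondegenerate functions of the group counts and the $\sqrt n$-scaled sums of finitely many features. We assume bounded fourth moments and that no group receives a vanishing share of the units. Then every statistic that is symmetric within groups keeps its fixed-size limit in probability, and its fixed-size conditional limit law given the standardized feature sums. No condition of Anscombe's type is needed. Under moment conditions, Gaussian Thompson sampling preserves convergence in probability for all symmetric statistics if and only if the group means differ by $O(n^{-1/2})$. The standard upper confidence bound rule never has this property.
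\end{abstract}

\section{Introduction}\label{intro}

Most of what is known about statistics of several samples, from consistency and linear expansions to bootstrap theorems, is proved for nonrandom sample sizes. One would like to use this theory as it stands when the sizes are random. Consider three ways of dividing $n$ units among groups:
\begin{enumerate}
\item Units are assigned without regard to earlier outcomes.
\item Each unit goes to the group whose mean has the largest upper confidence bound (UCB).
\item Each unit goes to a group with the posterior probability that this group is best, as proposed by \citet{Thompson1933}, and the group means are within a few standard errors of each other.
\end{enumerate}

\citet{Shin2026} treats scenario 1. There the sizes are independent of the samples, so limit theorems pass to random sizes whatever the statistic. As that paper points out, without independence even convergence in probability requires something more, such as the condition of \citet{Anscombe1952} that the statistic vary slowly with the sample size. This condition has to be checked for each statistic, and it cannot be dropped if arbitrary random sizes are allowed \citep{Aldous1978}.

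Existing theory suggests that scenario 2 is the benign one. UCB is \emph{stable}: its sample sizes are asymptotically deterministic, so its sample means are asymptotically normal \citep{LaiWei1982,Kalvit2021,Khamaru2024}. In scenario 3 the group proportions stay random and the sample means have nonstandard limits. Weak limits for the proportions and means are given by \citet{Kuang2024}, \citet{Fan2021} and \citet{Han2026}. These results do not cover a statistic about which only a fixed-size theorem is known.

We show that, for such statistics, it is scenario 3 that behaves well. Take a fixed number of groups and a design that satisfies the smoothness, rank, moment and positive-share conditions of Assumption \ref{assumption}. We prove that the unordered samples are contiguous to samples whose sizes are drawn independently of the outcomes (Theorem \ref{prob}). Along any subsequence on which the proportions and standardized feature sums converge in law, the likelihood ratio is asymptotically a function of these alone (Theorem \ref{dist}). This gives the limit law of every symmetric statistic whose fixed-size joint limit with the sums is known. For Gaussian Thompson sampling we find, under moment conditions, exactly when convergence in probability is always preserved, and we show that UCB always fails to preserve it for some statistic (Theorem \ref{bandit}).

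Comparisons of unordered data with iid data are known for independent, non-identically distributed observations \citep{HanNilesWeed2024} and for certain Markov chains \citep{deBernardini2018}. No single iid law can serve here, because the limiting proportions are random. Our main estimate adapts the device of freezing coefficients over a short final period, used by \citet{Fournier2010} and \citet{Debussche2014} to obtain densities for stochastic equations. We apply it conditionally on the samples, and take the noise from the order in which they arrived. The proofs are collected in Appendix \ref{proofs}.

\section{Framework}\label{framework}

The groups are $\Xi=\{1,\ldots,\xi\}$, where $\xi\ge2$ is fixed, and $d:=\xi-1$. We write $I\{\cdot\}$ for an indicator and $\rightsquigarrow$ for weak convergence. Limits are taken as the total size $n$ tends to infinity. The outcome space, populations, design and statistics may all depend on $n$, and this is usually not shown.

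For $s\in\Xi$, let $Y^s_{(1)},Y^s_{(2)},\ldots$ be an iid \emph{stream} in a measurable space $M$, the streams being independent. Unit $i$ is assigned to a group $S_i$ and receives the next unused entry of that group's stream. This is the usual representation of adaptive allocation; see \citet{Melfi2000}. Given the streams and $S_1,\ldots,S_i$, the law of $S_{i+1}$ is a probability vector $\pi_i$ that depends only on the memberships and outcomes of the first $i$ units. Put $N^s_i:=\sum_{l\le i}I\{S_l=s\}$, $N_i:=(N_i^s)_{s\in\Xi}$ and $N:=N_n$.

Let $\Delta:=\{t\in(0,1)^\xi:\sum_st_s=1\}$ and $\Delta_n:=\{m\in(\mathbb Z^+)^\xi:\sum_sm_s=n\}$. Points of these sets are identified with their first $d$ coordinates; this defines Lebesgue measure $dt$ on $\Delta$ and the rounding $\lfloor nt\rfloor$. For $m\in\Delta_n$, let $\mathcal U_m$ be the $\sigma$-algebra of events that depend only on $(Y^s_{(j)})_{j\le m_s,\,s\in\Xi}$ and are invariant under permutations within each group. A family $(T_m)_{m\in\Delta_n}$ is a \emph{symmetric statistic} if each $T_m$ is $\mathcal U_m$-measurable. Nothing is assumed about how $T_m$ and $T_{m'}$ are related. Fixed-size theory concerns $T_m$, whereas the analyst computes $T_N$.

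The design reacts to features $X^s_j:=g_s(Y^s_{(j)})\in\mathbb R^p$, with $p$ fixed. For example, $Y$ may be a full patient record and $X$ the standardized primary outcome. Define
\[
R^s(j):=\sum_{l\le j}X^s_l,\qquad Z_m:=\bigg(\frac{R^s(m_s)}{\sqrt{m_s}}\bigg)_{s\in\Xi},\qquad x_i:=\bigg(\frac{N_i}{n},\Big(\frac{R^s(N^s_i)}{\sqrt n}\Big)_{s\in\Xi}\bigg).
\]
Points of $O:=(0,\infty)^\xi\times\mathbb R^{\xi p}$ are written $x=(q,r)$.

\begin{assumption}\label{assumption}
(a) Each $X^s_1$ has mean zero, identity covariance matrix, and a fourth moment that is bounded in $n$.

(b) For some nonrandom $i_n=o(n)$, we have $\pi_i=\psi_n(x_i)$ whenever $i\ge i_n$ and $x_i\in O$. The maps $\psi_n:O\to\Delta$ are $C^2$ and converge locally uniformly, with their derivatives up to order two, to a map $\psi:O\to\Delta$.

(c) The Jacobian $\partial\psi/\partial r$ has rank $d$ everywhere on $O$.

(d) $n/N^s_{\lfloor un\rfloor}=O_p(1)$ for all $s\in\Xi$ and $u\in(0,1]$.
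\end{assumption}

The centering in (a) is only a choice of coordinates, and the designer need not know it. Part (b) is the diffusion scaling of \citet{Kuang2024} and \citet{Fan2021}. Part (c) says that the outcomes can move the probabilities in every direction. Part (d) holds, for example, if each group is sampled once at the start and all later probabilities exceed a positive constant. It implies $P(N\in\Delta_n)\to1$, so $T_N$ may be defined arbitrarily when $N\notin\Delta_n$.

\begin{theorem}\label{prob}
Suppose Assumption \ref{assumption} holds.

(a) If $A_m\in\mathcal U_m$ and $n^{-d}\sum_{m\in\Delta_n}P(A_m)\to0$, then $P(A_N)\to0$, where $A_N:=\bigcup_m(A_m\cap\{N=m\})$.

(b) Let $(T_m)$ be a real symmetric statistic. If $T_m=o_p(1)$ along every nonrandom sequence with $m/n\to t\in\Delta$, then $T_N=o_p(1)$. The same holds with $O_p(1)$ in both places.
\end{theorem}

Part (a) is contiguity to the experiment in which the sizes are uniform on $\Delta_n$ and independent of the streams. It gains a factor $n^d$ over the union bound, and this is what allows statements with no rate to be transferred. In (b), $T_m$ can be an estimation error, the remainder in a linear expansion, or the distance of a bootstrap distribution from its fixed-size limit.

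Limit laws cannot transfer unchanged, since the design can distort the law of $Z_N$. The next theorem shows that nothing else is distorted. Let $\gamma$ be the standard normal law on $\mathbb R^{\xi p}$, and let $\|\cdot\|_1$ be the norm of $L^1(dt\,\gamma(dz))$ on $\Delta\times\mathbb R^{\xi p}$. Let $\mathcal S_n$ be the set of symmetric statistics $F=(F(m))_{m\in\Delta_n}$ with values in $[0,1]$, extended by zero off $\Delta_n$. Under Assumption \ref{assumption}, $(N/n,Z_N)$ is asymptotically tight in $\Delta\times\mathbb R^{\xi p}$, so the convergence assumed below always holds along subsequences.

\begin{theorem}\label{dist}
Suppose Assumption \ref{assumption} holds and $(N/n,Z_N)\rightsquigarrow(\tau,\zeta)$.

(a) The law of $(\tau,\zeta)$ has a density $\kappa$ with respect to $dt\,\gamma(dz)$. For every bounded continuous $\varphi$,
\[
\limsup_{n\to\infty}\ \sup_{F\in\mathcal S_n}\bigg|EF(N)-n^{-d}\sum_{m\in\Delta_n}E\big[F(m)\varphi(m/n,Z_m)\big]\bigg|\le\|\kappa-\varphi\|_1 .
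\]

(b) Let $(T_m)$ be a symmetric statistic with values in a fixed separable metric space, and let $K$ be a Markov kernel. Suppose that $(Z_m,T_m)\rightsquigarrow\gamma(dz)K(t,z,dy)$ along every nonrandom sequence with $m/n\to t\in\Delta$. Then $(N/n,Z_N,T_N)\rightsquigarrow(\tau,\zeta,T)$, where $T$ has conditional law $K(\tau,\zeta,\cdot)$ given $(\tau,\zeta)$.

(c) The sizes satisfy the local limit theorem $\sum_m|P(N=m)-P(\lfloor n\tau\rfloor=m)|\to0$.
\end{theorem}

The right side in (a) can be made arbitrarily small, so (a) describes the whole unordered data set in total variation. Two cases of (b) are worth recording.
\begin{enumerate}
\item Suppose that at fixed sizes $T_m$ is asymptotically independent of $Z_m$, with a limit law that does not depend on $t$. Then $T_N$ has that same limit law, so classical critical values remain correct. By a subsequence argument, this needs only Assumption \ref{assumption}.
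\item Suppose that at fixed sizes $(Z_m,T_m)$ is asymptotically jointly normal, that $T_m\rightsquigarrow\mathcal N(0,1)$, and that the limiting covariance of $Z_m$ with $T_m$ is $c(t)$. Then
\[
T_N\rightsquigarrow c(\tau)^T\zeta+(1-|c(\tau)|^2)^{1/2}G,
\]
where $G\sim\mathcal N(0,1)$ is independent of $(\tau,\zeta)$. Thus the design enters only through the law of $(\tau,\zeta)$.
\end{enumerate}

\section{Application to bandit allocation}\label{application}

Suppose each outcome carries a real reward, with mean $\mu_s$ and standard deviation $\sigma_s$ in group $s$. Let $\hat\mu^s_j$ be the average of the first $j$ rewards of stream $s$, and take the standardized reward as the only feature. Both designs below first assign one unit to each group. Afterwards, Gaussian Thompson sampling and UCB assign unit $i+1$ to a group that maximizes, respectively,
\[
\hat\mu^s_{N^s_i}+\frac{G_{i,s}}{\sqrt{N^s_i}}\qquad\text{and}\qquad\hat\mu^s_{N^s_i}+\sqrt{\frac{2\log n}{N^s_i}},
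\]
where the $G_{i,s}$ are independent standard normal variables. The rewards themselves need not be normal.

Say that a design has the \emph{transfer property} if $P(A_N)\to0$ whenever $A_m\in\mathcal U_m$ and $\max_{m\in\Delta_n}P(A_m)\to0$. Equivalently, every symmetric statistic that is $o_p(1)$ along all nonrandom sequences of sizes is $o_p(1)$ under the design.

\begin{theorem}\label{bandit}
Suppose the fourth moments of the rewards are bounded in $n$ and the $\sigma_s$ are bounded away from zero. Put $h_n:=\sqrt n\,(\max_s\mu_s-\min_s\mu_s)$.

(a) If $h_n$ is bounded, Gaussian Thompson sampling satisfies the conclusions of Theorem \ref{prob}, and so has the transfer property. It satisfies those of Theorem \ref{dist} along any subsequence on which $(N/n,Z_N)$ converges in law.

(b) If $h_n$ is unbounded, Gaussian Thompson sampling does not have the transfer property. There are $A_m\in\mathcal U_m$ with $\max_mP(A_m)\to0$ and $\limsup_nP(A_N)=1$.

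(c) For UCB, whatever $h_n$ is, there are $A_m\in\mathcal U_m$ with $\max_mP(A_m)\to0$ and $P(A_N)\to1$.
\end{theorem}

To interpret (c), add $I\{A_m\}$ to a sample mean. Under any membership that is independent of the streams, the result equals the sample mean with probability tending to one. Under UCB it is inconsistent.

The reason for the difference is that UCB adjusts the sizes until its final indices agree to within a small fraction of a standard error. This coincidence is visible in the unordered samples. Thompson sampling does something similar to a clearly inferior group. Expansions that tie the sizes to the sample means in these regimes are known; see \citet{Fan2022} and \citet{Chen2025}. Near a tie, however, the sizes under Thompson sampling depend on the whole path of the running means, which the unordered samples do not record.

Assumption \ref{assumption} also covers other rules. Parts (b) and (c) are preserved if the probabilities are raised to a positive power and renormalized, or mixed with a fixed vector in $\Delta$. After one initial unit per group, the second operation also ensures (d).

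\section{Discussion}

Independence of the sizes and regularity of the statistic are the two familiar reasons for a fixed-size theorem to hold at random sizes. Under Assumption \ref{assumption} there is a third: the order of arrival randomizes the sizes at every scale, and a symmetric statistic cannot see that order. Theorem \ref{bandit} shows that stability is neither necessary nor sufficient for the transfer property.

These results do not make ordinary intervals for the reward means valid under Thompson sampling, since the law of $\zeta$ must still be taken into account. The counterexamples are constructed for the purpose, and do not affect statistics that satisfy Anscombe's condition. We have not treated statistics that use the order of arrival, assignment based on the incoming unit's covariates, or a growing number of groups.

\appendix
\section{Proofs}\label{proofs}

In the proofs of Theorems \ref{prob} and \ref{dist}, Assumption \ref{assumption} is in force. We generate $S_{i+1}$ by dividing $[0,1]$ into consecutive intervals with lengths given by $\pi_i$, and locating an independent uniform variable, called a \emph{coin}. Let $\mathcal F_i$ be generated by the first $i$ coins and outcomes. On $\{N_i=m\}$, events of $\mathcal F_i$ involve only these coins and the first $m_s$ entries of each stream $s$. Hence, given $\mathcal F_i$, the unused entries again form independent iid streams.

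For $F\in\mathcal S_n$, viewed as a random function on $\mathbb Z^d$, and $h\in\mathbb Z^+$, define
\[
\bar F_h(y):=\int_{[0,1)^d}F(\lfloor y+hu\rfloor)\,du,\qquad y\in\mathbb R^d .
\]
At a lattice point $m$, this is the average of $F$ over $m+\{0,\ldots,h-1\}^d$. The function $\bar F_h$ is Lipschitz with constant $\sqrt d/h$.

\begin{lemma}\label{smooth}
Let $\omega(\epsilon):=\limsup_n\sup_{F\in\mathcal S_n}|EF(N)-E\bar F_{\lfloor\epsilon n\rfloor}(N)|$. Then $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. By Assumption \ref{assumption}(a) and (d), there is a Lipschitz function $\chi$ with values in $[0,1]$ and compact support $O_0\subset O$ such that $E\chi(x_n)\ge1-\eta$ for large $n$. Below, $n$ is large, and the positive constants $c,C$ may depend on $\chi$ but not on $n$, $F$ or $h$. The main claim is that, for integers $1\le h\le n$ and $h\le h'\le2h$,
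\begin{equation}\label{scale}
\big|E\big[\chi(x_n)(\bar F_h-\bar F_{h'})(N)\big]\big|\le C/\lambda,\qquad\lambda:=\min(h,n/h)^{1/13}.
\end{equation}

\emph{Step 1: linearizing the last $\ell$ assignments.} Let $1\le\ell\le n/2$, and put $\delta:=\ell/n$ and $L:=\ell\sqrt\delta=n\delta^{3/2}$. The vector $(R^s(N^s_i))_s$ is a martingale in $i$, so
\begin{equation}\label{move}
E\big[|x_{n-\ell+j}-x_{n-\ell}|^2\mid\mathcal F_{n-\ell}\big]\le C\delta,\qquad0\le j\le\ell .
\end{equation}
We may therefore replace $\chi(x_n)$ by $\chi(x_{n-\ell})$ at a cost of $C\sqrt\delta$. In Steps 1 and 2, all expectations are conditional on $\mathcal F_{n-\ell}$, on the event $x_{n-\ell}\in O_0$.

Put $\rho:=\psi_n(x_{n-\ell})$ and $D:=(\partial\psi_n/\partial r)(x_{n-\ell})$. There is a constant $c_0>0$ with $\min_s\rho_s\ge c_0$. The rows of $D$ sum to zero. Hence, by Assumption \ref{assumption}(b), (c) and compactness, the matrix $D_0$ formed by its first $d$ rows satisfies $D_0D_0^T\succeq c\,\mathrm{Id}$. For $x\in O_0$ and all $x'\in O$,
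\begin{equation}\label{taylor}
|\psi_n(x')-\psi_n(x)|\le C|x'-x|,\qquad|\psi_n(x')-\psi_n(x)-\psi_n'(x)(x'-x)|\le C|x'-x|^2 .
\end{equation}
This follows from Taylor's theorem when $|x'-x|$ is small, and from the boundedness of $\psi_n$ otherwise.

Renumber the unused entries of each stream from $1$, and let $W^s(j)$ be the sum of the first $j$ of their features. Let $Q_j:=N_{n-\ell+j}-N_{n-\ell}$. Let $Q^\circ_j$ be the counts obtained from the same coins with the probabilities frozen at $\rho$; they are multinomial and independent of the streams. By (\ref{move}) and (\ref{taylor}), the two assignments differ at any given step with probability at most $C\sqrt\delta$. Thus, for $j\le\ell$,
\begin{equation}\label{counts}
P(Q_\ell\ne Q_\ell^\circ)\le CL,\qquad E|Q_j-j\rho|\le C(L+\sqrt\ell).
\end{equation}

We make three approximations. First, $Q_\ell-Q^\circ_\ell-\sum_{j=0}^{\ell-1}(\pi_{n-\ell+j}-\rho)$ is a sum of $\ell$ martingale differences, each with second moment at most $C\sqrt\delta$. Its expected norm is at most $C\sqrt L$. Second, by (\ref{move}) and (\ref{taylor}), and since the $q$-coordinates move by at most $\delta$,
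\[
E\big|\pi_{n-\ell+j}-\rho-n^{-1/2}D\,(W^s(Q^s_j))_s\big|\le C\delta .
\]
Third, $Q^s_j$ is a bounded stopping time for stream $s$ when the coins and the other streams are known from the start. Wald's identity and (\ref{counts}) give
\[
E\big|W^s(Q^s_j)-W^s(\lfloor j\rho_s\rfloor)\big|^2=p\,E\big|Q^s_j-\lfloor j\rho_s\rfloor\big|\le C(L+\sqrt\ell).
\]
Define $V^s:=\sum_{j=0}^{\ell-1}W^s(\lfloor j\rho_s\rfloor)$ and $\tilde N:=N_{n-\ell}+Q^\circ_\ell+n^{-1/2}DV$. Adding the three errors gives
\begin{equation}\label{linear}
E|N-\tilde N|\le CL\big(L^{-1/2}+\delta^{1/4}+\ell^{-1/4}\big).
\end{equation}

\emph{Step 2: swapping entries.} Suppose now that $h\le L$, that $\delta$ is sufficiently small, and that $\ell$ is sufficiently large. Put $k:=\lfloor c_0\ell/4\rfloor$. Generate the unused streams as follows. Start from iid streams, with features $\tilde X^s_l$. For each $s$ and $l\le k$, exchange entries $l$ and $l+k$ if an independent fair sign $e^s_l$ equals $-1$. This leaves the law of the streams unchanged. Let $\mathcal G$ be generated by $\mathcal F_{n-\ell}$, all the coins, and the streams before the exchanges. The signs are independent of $\mathcal G$.

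Let $F^*(m):=F(m)I\{m_s\ge N^s_{n-\ell}+2k\text{ for all }s\}$. By the symmetry of $F$, the whole function $F^*$ is $\mathcal G$-measurable. So is $H:=\bar F^*_h-\bar F^*_{h'}$, which is bounded by $1$ and Lipschitz with constant $C/h$. We have $H(N)=(\bar F_h-\bar F_{h'})(N)$ unless $Q^s_\ell<2k+2dh$ for some $s$. Since $h\le\ell\sqrt\delta$, we have $2k+2dh\le3c_0\ell/4$. By (\ref{counts}), the exception has probability at most $C(\sqrt\delta+\ell^{-1/2})$.

For $l\le2k$, the coefficient of the $l$th feature in $V^s$ is $a^s_l=\ell-\lceil l/\rho_s\rceil$. Hence $k\le a^s_l-a^s_{l+k}\le\ell$ for $l\le k$, and $V^s$ is a $\mathcal G$-measurable vector plus
\[
\sum_{l\le k}e^s_lb^s_l,\qquad b^s_l:=\tfrac12(a^s_l-a^s_{l+k})(\tilde X^s_l-\tilde X^s_{l+k}).
\]
Let $\hat N$ be obtained from $\tilde N$ by replacing the signs with independent standard normal variables.

For fixed vectors $v_l$ and a $1$-Lipschitz function $f$, such a replacement changes $Ef(\sum_le_lv_l)$ by at most $C(\sum_l|v_l|^3)^{1/3}$. Indeed, mollifying $f$ at scale $a$ and replacing the terms one at a time gives the bound $Ca+Ca^{-2}\sum_l|v_l|^3$, and we optimize over $a$. Applying this given $\mathcal G$, with points represented by their first $d$ coordinates, yields
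\[
|EH(\tilde N)-EH(\hat N)|\le Ch^{-1}n^{-1/2}\ell^{4/3}=C(L/h)\ell^{-1/6}.
\]

By Chebyshev's inequality, outside an event in $\mathcal G$ of probability at most $C/k$ we have $\sum_lb^s_l(b^s_l)^T\succeq(k^3/4)\,\mathrm{Id}$ for every $s$. Then, given $\mathcal G$, the vector $\hat N$ is normal with covariance matrix at least $ck^3n^{-1}\mathrm{Id}$, which is of order $L^2\,\mathrm{Id}$. Translating such a law by a vector of length at most $2\sqrt d\,h$ changes it by at most $Ch/L$ in total variation. Both $\bar F^*_h$ and $\bar F^*_{h'}$ are averages of such translates of $y\mapsto F^*(\lfloor y\rfloor)$. Therefore $|EH(\hat N)|\le Ch/L+C/k$.

Combine these bounds with (\ref{linear}), and use $1\le h\le L\le\ell$. The left side of (\ref{scale}) is then at most
\begin{equation}\label{total}
C\Big\{\frac Lh\big(\delta^{1/4}+L^{-1/6}\big)+\frac hL\Big\}.
\end{equation}

\emph{Step 3: choosing $\ell$.} The bound (\ref{scale}) is trivial for bounded $\lambda$, so let $\lambda$ be large. Take $\ell:=\lceil(h\lambda\sqrt n)^{2/3}\rceil$, so that $h\lambda\le L\le3h\lambda$. Then $\delta^{1/4}=(L/n)^{1/6}\le C\lambda^{-2}$ and $L^{-1/6}\le\lambda^{-2}$. Thus the conditions of Steps 1 and 2 hold, and (\ref{total}) is at most $C/\lambda$. This proves (\ref{scale}).

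\emph{Step 4: the smallest scales, and summation.} Fix $h_0\in\mathbb Z^+$, and use Step 1 with $\ell=\lfloor n^{1/4}\rfloor$. Now $L\to0$, so by (\ref{counts}) we may replace $N$ with $N_{n-\ell}+Q^\circ_\ell$. Given $\mathcal F_{n-\ell}$ and the streams, $F$ is fixed and $Q^\circ_\ell$ is multinomial with probabilities at least $c_0$. Moving one unit from group $\xi$ to group $s$ changes this law by $O(\ell^{-1/2})$ in total variation; to see this, condition on the other coordinates and use the unimodality of the binomial law. Hence $E[\chi(x_n)(F-\bar F_{h_0})(N)]\to0$ uniformly in $F$.

Now sum (\ref{scale}) along $h_0,2h_0,4h_0,\ldots$, with a last step that ends at $\lfloor\epsilon n\rfloor$, and remove $\chi$. This gives
\[
\omega(\epsilon)\le\eta+C\big(h_0^{-1/13}+\epsilon^{1/13}\big).
\]
Let $h_0\to\infty$, then $\epsilon\downarrow0$, and then $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prob}]
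(a) Take $F(m)=I\{A_m\}$. Since $\bar F_h(N)\le h^{-d}\sum_mF(m)$, the hypothesis gives $E\bar F_{\lfloor\epsilon n\rfloor}(N)\to0$. Hence $\limsup_nP(A_N)\le\omega(\epsilon)$ for every $\epsilon>0$, and Lemma \ref{smooth} applies.

(b) Let $A_m=\{|T_m|>\eta\}$. Then $P(A_{\lfloor nt\rfloor})\to0$ for each $t\in\Delta$, so $n^{-d}\sum_mP(A_m)\to0$ by bounded convergence. Now use (a). For the last statement, apply this to $a_nT_m$ for an arbitrary nonrandom sequence $a_n\to0$.
\end{proof}

Write $B^s_n(v):=R^s(\lfloor nv\rfloor)/\sqrt n$ for $v\in[0,1]$. By Donsker's theorem for triangular arrays, $B_n=(B^s_n)_s$ converges to a family $B=(B^s)_s$ of independent standard Brownian motions in $\mathbb R^p$.

\begin{lemma}\label{forget}
Let $m/n\to t\in\Delta$, and let $F_n\in[0,1]$ be $\mathcal U_m$-measurable. Suppose that $(F_n,Z_m,N/n)\rightsquigarrow(F,Z,\tau)$ along a subsequence. Then $E[Ff(\tau)]=E[F\,E(f(\tau)\mid Z)]$ for every Borel function $f$ with values in $[0,1]$.
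\end{lemma}

\begin{proof}
Pass to a further subsequence along which $B_n$ and $u\mapsto N_{\lfloor un\rfloor}/n$ converge jointly with these variables, to $B$ and a Lipschitz path $q$. Then $\tau=q(1)$ and $Z^s=B^s(t_s)/\sqrt{t_s}$. The path $x_{\lfloor un\rfloor}$ converges to $x(u)=(q(u),r(u))$, where $r_s(u)=B^s(q_s(u))$. Fix a small $\eta>0$. By Assumption \ref{assumption}(d), $x$ stays in $O$ on $[\eta,1]$. Since $N_i-\sum_{j<i}\pi_j$ is a martingale with bounded increments, Assumption \ref{assumption}(b) gives $dq=\psi(x)\,du$ on this interval.

\emph{Step 1: after time $\eta$, only $Z$ and $x(\eta)$ matter.} Define
\[
\tilde R^s(j):=\sum_{l\le j}(X^s_l-c^s_l),\qquad c^s_l:=\frac{R^s(m_s)-R^s(l-1)}{m_s-l+1}\ \text{ for }l\le m_s,
\]
with $c^s_l:=0$ for $l>m_s$. Given $\mathcal F_i\vee\mathcal U_m$, the unused entries among the first $m_s$ of stream $s$ are exchangeable, and later unused entries keep their original law. Hence $(\tilde R^s(N^s_i))_s/\sqrt n$ is a martingale for this filtration. Each increment of $(\tilde R^s(N^s_i))_s$ is a new feature minus a conditional expectation of it, and so has a bounded fourth moment. By Burkholder's inequality, the scaled martingale is bounded in $L^4$ and its quadratic variation is bounded in $L^2$.

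We have $E|c^s_l|^2=p/(m_s-l+1)$ for $l\le m_s$. Thus $E\sum_l|c^s_l|^2=O(\log n)$, and by the law of large numbers the quadratic variation converges to the block diagonal matrix with blocks $q_s(u)\,\mathrm{Id}$. Also, for $a>0$, the terms with $l>m_s-an$ contribute $O(\sqrt a)+o(1)$ to $n^{-1/2}E\sum_l|c^s_l|$. So we may pass to the limit in the sum of the $c^s_l$, and the martingale converges, jointly with the other variables, to
\[
\tilde r_s(u):=r_s(u)-\int_0^{q_s(u)\wedge t_s}\frac{B^s(t_s)-B^s(v)}{t_s-v}\,dv .
\]
The integral converges absolutely almost surely. By uniform integrability, $\tilde r$ is a continuous martingale with the above quadratic variation, for the filtration generated by $(F,Z)$ and the past of $(x,\tilde r)$. L\'evy's characterization now gives a Brownian motion $W$ for that filtration such that, on $[\eta,1]$,
\begin{equation}\label{sde}
dq_s=\psi_s(x)\,du,\qquad dr_s=I\{q_s<t_s\}\frac{\sqrt{t_s}\,Z^s-r_s}{t_s-q_s}\,\psi_s(x)\,du+\sqrt{\psi_s(x)}\,dW^s .
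\end{equation}

For a fixed value of $Z$, continuous solutions of (\ref{sde}) in $O$ are pathwise unique. Indeed, each $q_s$ is strictly increasing, and until the next time that some $q_s$ reaches $t_s$ the equation has locally Lipschitz coefficients. Two solutions therefore agree before that time, and at that time by continuity. This argument has to be repeated at most $\xi$ times.

Pathwise uniqueness implies uniqueness in law \citep[Proposition 5.3.20]{Karatzas1991}. Apply this to the conditional laws given $(F,Z,x(\eta))$. We obtain
\begin{equation}\label{markov}
E[f(\tau)\mid F,Z,x(\eta)]=w(x(\eta),Z)
\end{equation}
for a Borel function $w$ with values in $[0,1]$.

\emph{Step 2: $x(\eta)$ says little about $F$.} Let $J:=\lfloor\min_st_s/(2\eta)\rfloor$. For $j\le J$, run the first $\lfloor\eta n\rfloor$ steps of the design on the $j$th block of $\lfloor\eta n\rfloor$ entries of each stream. Use independent coins for different $j$, and the actual coins for $j=1$. Along a further subsequence, the resulting states converge jointly with everything above to iid variables $x^{(1)}=x(\eta),x^{(2)},\ldots,x^{(J)}$.

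Since $(F_n,Z_m)$ is symmetric, the law of $(F,Z,x^{(j)})$ does not depend on $j$. The blocks use at most the first $nt_s/2$ entries of stream $s$. Hence $Z$ is the sum of a vector $Z'$ and an $\mathcal N(0,\mathrm{Id}/2)$ vector that is independent of $(Z',x^{(1)},\ldots,x^{(J)})$. Its conditional density given the $x^{(j)}$ is therefore at most $1$.

Put $F_0:=F-E(F\mid Z)$ and $\bar w(z):=Ew(x(\eta),z)$. Then $|F_0|\le1$ and $E[F_0\bar w(Z)]=0$. By (\ref{markov}), for every $a>0$,
\begin{align*}
|E[F_0f(\tau)]|&=\bigg|E\bigg[F_0\,\frac1J\sum_{j\le J}\big(w(x^{(j)},Z)-\bar w(Z)\big)\bigg]\bigg|\\
&\le P(Z\notin[-a,a]^{\xi p})+\int_{[-a,a]^{\xi p}}E\bigg|\frac1J\sum_{j\le J}\big(w(x^{(j)},z)-\bar w(z)\big)\bigg|\,dz\\
&\le P(Z\notin[-a,a]^{\xi p})+(2a)^{\xi p}J^{-1/2}.
\end{align*}
Let $\eta\downarrow0$ and then $a\to\infty$. This gives $E[F_0f(\tau)]=0$, which is the claim.
\end{proof}

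\begin{proof}[Proof of Theorem \ref{dist}]
(a) It suffices to work along an arbitrary subsequence on which $(N/n,B_n)\rightsquigarrow(\tau,B)$. Put $Z(t):=(B^s(t_s)/\sqrt{t_s})_s$, and take a jointly measurable version of
\[
\kappa_\epsilon(t,z):=\epsilon^{-d}P\big(t-\tau\in[0,\epsilon]^d\mid Z(t)=z\big).
\]
With $h=\lfloor\epsilon n\rfloor$ and $\Lambda_m:=(n/h)^dI\{m-N\in\{0,\ldots,h-1\}^d\}$, we have $E\bar F_h(N)=n^{-d}\sum_mE[F(m)\Lambda_m]$. Define
\[
\vartheta_n(m):=\sup_{F\in\mathcal S_n}\big|E\big[F(m)\{\Lambda_m-\varphi(m/n,Z_m)\}\big]\big| .
\]
These numbers are uniformly bounded for large $n$.

For almost every $t$, the vector $t-\tau$ avoids the boundary of $[0,\epsilon]^d$ almost surely. Fix such a $t$ and let $m=\lfloor nt\rfloor$. Choose a subsequence that attains $\limsup\vartheta_n(m)$, choose nearly maximizing statistics, and extract a joint limit $(F,\tau,B)$. By Lemma \ref{forget},
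\[
\limsup_n\vartheta_n(\lfloor nt\rfloor)=\big|E\big[F\,(\kappa_\epsilon-\varphi)(t,Z(t))\big]\big|\le\int|\kappa_\epsilon-\varphi|(t,z)\,\gamma(dz).
\]
The reverse Fatou lemma and the definition of $\omega$ give
\begin{equation}\label{approx}
\limsup_n\sup_{F\in\mathcal S_n}\bigg|EF(N)-n^{-d}\sum_mE[F(m)\varphi(m/n,Z_m)]\bigg|\le\omega(\epsilon)+\|\kappa_\epsilon-\varphi\|_1 .
\end{equation}

Take $F(m)=f(m/n,Z_m)$ with $f$ continuous and $[0,1]$-valued, and let $\varphi\to\kappa_\epsilon$ in $L^1$. Then (\ref{approx}) gives $|Ef(\tau,\zeta)-\iint f\kappa_\epsilon\,d\gamma\,dt|\le\omega(\epsilon)$ for all such $f$. By Lemma \ref{smooth}, the law of $(\tau,\zeta)$ is the limit in total variation of the measures $\kappa_\epsilon\,dt\,d\gamma$. It therefore has a density $\kappa$, and $\|\kappa-\kappa_\epsilon\|_1\to0$. Now let $\epsilon\downarrow0$ in (\ref{approx}).

(b) Apply (a) with $F(m)=f(m/n,Z_m,T_m)$, where $f$ is continuous and $[0,1]$-valued. By bounded convergence, the normalized sum in (a) tends to
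\[
\iiint f(t,z,y)\,\varphi(t,z)\,K(t,z,dy)\,\gamma(dz)\,dt .
\]
Let $\varphi\to\kappa$ in $L^1$.

(c) Apply (a) with nonrandom $F$. For each $t\in\Delta$ and $m=\lfloor nt\rfloor$, we have $E\varphi(m/n,Z_m)\to\int\varphi(t,z)\gamma(dz)$. As a function of $t$, this limit is within $\|\kappa-\varphi\|_1$ of the density of $\tau$ in $L^1(dt)$. By bounded convergence, the upper limit of the sum in (c) is at most $3\|\kappa-\varphi\|_1$, which is arbitrarily small.
\end{proof}

From now on we assume the conditions of Theorem \ref{bandit}; in particular, the means are bounded. Put $\mu^*:=\max_s\mu_s$ and $z^s_j:=\sqrt j(\hat\mu^s_j-\mu_s)$. Doob's $L^4$ inequality gives $P(\max_{k/2<j\le k}|z^s_j|>a)\le Ca^{-4}$. Summing over dyadic blocks shows that, for any nonrandom sequence $k\ge1$,
\begin{equation}\label{max}
\max_{j\le k}\Big(|z^s_j|-\tfrac12\sqrt{\log(k/j)}\Big)=O_p(1),\qquad\max_{j\le n}|z^s_j|=o_p(\sqrt{\log n}).
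\end{equation}
For nonrandom $k\to\infty$ and $\delta_n\to0$, Kolmogorov's inequality gives in the same way
\begin{equation}\label{local}
\sup_{j\ge k}|\hat\mu^s_j-\mu_s|=O_p(k^{-1/2}),\qquad\max_{|j/k-1|\le\delta_n}\big(|z^s_j-z^s_k|+\sqrt k\,|\hat\mu^s_j-\hat\mu^s_k|\big)=o_p(1).
\end{equation}
With $\Phi$ the standard normal distribution function, we also use $\Phi(-y)\le e^{-y^2/2}$ and $1/\Phi(-y)\le C(1+y)e^{y^2/2}\le C'e^{y^2}$ for $y\ge0$. The next lemma rests on the geometric waiting time argument of \citet{Agrawal2017}.

\begin{lemma}\label{wait}
Consider Gaussian Thompson sampling, a group $s$, and nonrandom times $i\le n$ with $i\to\infty$.

(a) Let $J$ be a function of the streams, and put $p_a(j):=\Phi(\sqrt j(\hat\mu^s_j-\mu^*-a/\sqrt i))$. If $\sum_{j\le J}1/p_a(j)=o_p(i)$ for every $a>0$, then $P(N^s_i\le J)\to0$.

(b) If $\mu^*-\mu_s=O(i^{-1/2})$, then $i/N^s_i=O_p(1)$.
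\end{lemma}

\begin{proof}
(a) Call the quantities that the rule compares \emph{draws}, and call a round \emph{low} if all its draws are at most $\mu^*+a/\sqrt i$. At most $i/4+\xi$ of the first $i$ rounds, the initial ones included, select a group whose current count is at most $i/(4\xi)$. In any other round that is not low, some group with a larger count has a draw above $\mu^*+a/\sqrt i$. By Kolmogorov's inequality, this has probability at most $C/a^2$ in each round. So for large $i$, there are at least $i/2$ low rounds, except with probability $C'/a^2$.

Now condition on the streams. Consider a round in which group $s$ has count $j$ and all other draws are at most $\mu^*+a/\sqrt i$. With probability $p_a(j)$, the draw of $s$ exceeds this level and its count increases. Hence the expected number of low rounds in which group $s$ has count $j$ is at most $1/p_a(j)$. By Markov's inequality,
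\[
P(N^s_i\le J)\le\frac{C'}{a^2}+E\min\bigg(1,\frac2i\sum_{j\le J}\frac1{p_a(j)}\bigg).
\]
Let $n\to\infty$ and then $a\to\infty$.

(b) For any nonrandom $J=o(i)$, (\ref{max}) gives $1/p_a(j)\le O_p(1)(J/j)^{1/2}$ uniformly in $j\le J$. The sum in (a) is then $O_p(J)$, so $P(N^s_i\le J)\to0$. Since $J=o(i)$ was arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bandit}]
(a) Every subsequence has a further one along which each $\sigma_s$ and each $\theta_s:=\sqrt n(\mu_s-\mu^*)$ converges. It suffices to verify Assumption \ref{assumption} along it. Part (a) is immediate, and part (d) is Lemma \ref{wait}(b). The $s$th coordinate of $\psi_n(q,r)$ is the probability that $s$ maximizes
\[
\theta_s+\sigma_sr_s/q_s+G_s/\sqrt{q_s},
\]
where the $G_s$ are independent standard normal variables. This probability is positive and jointly smooth in $(q,r,\theta,\sigma)$, which gives part (b). Its Jacobian with respect to the locations $\theta_s+\sigma_sr_s/q_s$ has zero row sums and strictly negative off-diagonal entries. By looking at the largest coordinate of a null vector, we see that every null vector is constant. So the rank is $d$, and part (c) follows because $\sigma_s/q_s>0$.

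(b) Pass to a subsequence on which $h:=h_n\to\infty$, group 1 has the largest mean, and group 2 has the smallest. Off this subsequence, take $A_m=\emptyset$. Put
\[
\alpha:=\mu_1-\mu_2,\qquad b:=2\sqrt{\log h},\qquad k:=\lceil b^2/\alpha^2\rceil .
\]
Since $\alpha$ is bounded, $k/b\to\infty$ and $k\sim nb^2/h^2$. Define
\[
y_j:=\sqrt j(\mu_1-\hat\mu^2_j)=\alpha\sqrt j-z^2_j,\qquad u_j:=\alpha\sqrt j-z^2_k-b,
\]
where the superscripts are group labels. The sequence $u_j$ is increasing. For each fixed $a$, uniformly over the $j$ with $|u_j|\le a$, we have $j/k=1+o_p(1)$, and hence $y_j=b+u_j+o_p(1)$ by (\ref{local}). We show that $u_{N^2}=o_p(1)$. Fix $\epsilon>0$.

For the lower bound, let $J$ be the largest $j$ with $u_j\le-\epsilon$, or $0$ if there is none. We check the condition of Lemma \ref{wait}(a) with $i=n$ and $s=2$. Here $p_a(j)=\Phi(-y_j-a\sqrt{j/n})$ and $J/n=o_p(1)$.

For $j\le k/16$, (\ref{max}) gives $y_j\le b/4+O_p(1)+\frac12\sqrt{\log(k/j)}$. These terms contribute at most $k\exp(b^2/8+O_p(b))=kh^{1/2+o_p(1)}=o_p(n)$ to the sum.

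For $k/16<j\le J$, the differences $z^2_j-z^2_k$ are uniformly $O_p(1)$, and they are $o_p(1)$ where $u_j$ is bounded. So $y_j\le b-\epsilon+o_p(1)$ uniformly. With probability tending to one, these terms contribute at most $2k/\Phi(-b+\epsilon/2)\le Cnb^3e^{-\epsilon b/2}=o(n)$. Hence $P(u_{N^2}\le-\epsilon)\to0$.

For the upper bound, let $\mathcal J:=\{j:\epsilon\le u_j\le2\epsilon\}$. This set has $(2+o_p(1))\epsilon b/\alpha^2$ elements, all of size $k(1+o_p(1))$. If $u_{N^2}>2\epsilon$, then group 2 was selected at every count in $\mathcal J$. At counts $j_1$ and $j$ for groups 1 and 2, the probability of selecting group 2, given the streams and the past, is at most
\begin{equation}\label{select}
\Phi\bigg(-\frac{\hat\mu^1_{j_1}-\hat\mu^2_j}{\sqrt{1/j_1+1/j}}\bigg).
\end{equation}
By (\ref{local}), two bounds hold on an event that is determined by the streams and has probability tending to one. First, for all $j_1,j\ge k/b$, the numerator in (\ref{select}) is at least $\alpha/2$, so (\ref{select}) is at most $e^{-b/16}$. Second, for all $j_1\ge kb^3$ and $j\in\mathcal J$, the ratio in (\ref{select}) is $y_j+o_p(1)\ge b$, so (\ref{select}) is at most $h^{-2}$.

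Let $i_1:=\lfloor kb^4\rfloor=o(n)$. By Lemma \ref{wait}(b), with probability tending to one, $N^1_{\lfloor k/2\rfloor}\ge k/b$ and $N^1_{i_1}\ge kb^3$. The first bound and Markov's inequality then give $N^2_{i_1}\le k/2+o_p(k)$, so group 2 has not reached $\mathcal J$ by time $i_1$. By the second bound, the number of its later selections at counts in $\mathcal J$ is $O_p(nh^{-2})=O_p(\alpha^{-2})$. This is of smaller order than the size of $\mathcal J$. Hence $P(u_{N^2}>2\epsilon)\to0$.

We have shown that $y_{N^2}-b=o_p(1)$ and $N^2/k=1+o_p(1)$. Let $A_m:=\{|y_{m_2}-b|\le\epsilon_n\}$ if $m_2\ge k/2$, and $A_m:=\emptyset$ otherwise. If $\epsilon_n\to0$ slowly enough, then $P(A_N)\to1$ along the subsequence. The Berry--Esseen theorem gives $\max_mP(A_m)\le C(\epsilon_n+k^{-1/2})\to0$.

(c) Put $\beta:=\sqrt{2\log n}$ and $U_s(j):=\hat\mu^s_j+\beta/\sqrt j$. By (\ref{max}), uniformly in $j\le n$,
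\begin{equation}\label{index}
U_s(j)=\mu_s+(1+o_p(1))\beta/\sqrt j .
\end{equation}
Let $\hat\lambda$ be the smallest winning index over rounds $\xi+1,\ldots,n$. For each $s$,
\begin{equation}\label{level}
U_s(j)\ge\hat\lambda\ \text{ for }1\le j<N^s,\qquad U_s(j_s)\le\hat\lambda\ \text{ for some }j_s\le N^s .
\end{equation}

We first recover stability, as in \citet{Khamaru2024}, under our moment conditions. Applied to the largest group, (\ref{index}) and (\ref{level}) give $\hat\lambda\le\mu^*+o_p(1)$. Applied to each group, they then show that $\hat\lambda>\mu_s$ and $j_s\ge c\beta^2$ with probability tending to one, and that both $j_s$ and $N^s$ equal $(1+o_p(1))\beta^2/(\hat\lambda-\mu_s)^2$.

Define the nonrandom number $\lambda_n>\mu^*$ by $\sum_sn_s=n$, where $n_s:=\beta^2/(\lambda_n-\mu_s)^2$. Each term of this sum is decreasing in $\lambda_n$, and the term for a best group is at least $n/\xi$. Since also $\sum_sN^s=n$, it follows that $(\hat\lambda-\mu^*)/(\lambda_n-\mu^*)\to1$ in probability. Hence $j_s/n_s$ and $N^s/n_s$ tend to $1$ in probability for every $s$.

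By (\ref{local}), the sample means at counts $j_s$, $N^s-1$ and $N^s$ differ by $o_p(n_s^{-1/2})$. The bonus $\beta/\sqrt j$ is decreasing, and it changes by $O_p(\beta n_s^{-3/2})=o_p(n_s^{-1/2})$ between $N^s-1$ and $N^s$. So (\ref{level}) gives $U_s(N^s)=\hat\lambda+o_p(n_s^{-1/2})$ for every $s$. The symmetric statistic
\[
T_m:=\frac{U_1(m_1)-U_2(m_2)}{\sqrt{1/m_1+1/m_2}}
\]
therefore satisfies $T_N=o_p(1)$.

Let $A_m:=\{|T_m|\le\epsilon_n\}$ if $m_1,m_2\ge\beta$, and $A_m:=\emptyset$ otherwise. If $\epsilon_n\to0$ slowly enough, then $P(A_N)\to1$. For nonrandom $m$, the statistic $T_m$ is a constant plus a sum of independent terms, and its variance is bounded away from zero. The Berry--Esseen theorem gives $\max_mP(A_m)\le C(\epsilon_n+\beta^{-1/2})\to0$.
\end{proof}

\end{document}
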